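# Counting Test Functions in Connes' Distance Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many 1-Lipschitz functions are needed to attain the supremum in Connes' Distance Formula to within $\epsilon$, simultaneously for all pairs of points in a closed connected smooth Riemannian $d$-manifold. An $\epsilon$-net shows that order $\epsilon^{-d}$ functions suffice. We prove that order $\epsilon^{-(d+1)/2}$ functions are always necessary. Both exponents are sharp: for $d\geq2$, oblate spheroids attain the smaller and round spheres the larger. We also determine exactly which closed surfaces need only $o(\epsilon^{-2})$ functions, and all of them are topological spheres. The same orders hold for the dimension of $(1+\epsilon)$-bi-Lipschitz embeddings into $\ell_\infty^N$. As a consequence, we bound from below the number of passes that the all-pairs algorithm of Asta (2021) needs to approximate manifold distances uniformly.

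## 1. Introduction

Many procedures for data on a latent manifold $M$ take as their input the whole matrix of intrinsic distances between sample points. Multidimensional scaling is one example, and latent space models for networks are another. The cost of a distance estimator therefore depends on how much of the work done for one pair of points can be reused for the others.

Asta (2021) proposes an estimator that lends itself to such reuse. It discretizes *Connes' Distance Formula* (Connes, 1989),

$$\operatorname{dist}_M(x,y)=\sup_{\|\nabla f\|_\infty\leq1}|f(x)-f(y)|,\tag{1}$$

by drawing test functions $f$ from the span of the leading eigenvectors of a graph Laplacian. Each test function bounds every distance from below, so a single Monte Carlo loop can update all entries of the matrix together. That paper presents this sharing as an advantage over shortest paths. Its error analysis concerns the exact optimum and does not address how many passes the loop needs.

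For one pair of points, one test function is enough. For all pairs, write $N_M(\epsilon)$ for the least number of test functions that attain (1) to within $\epsilon$. Up to constant factors in $\epsilon$, this number limits the loop whatever the graph Laplacian, the truncation parameters or the search strategy.

The standard choice of test functions in the literature is the family of distance functions from the points of a net. This is a finite version of the Kuratowski embedding used by Gromov (1983). It gives $N_M(\epsilon)=\mathcal O(\epsilon^{-d})$, and Röer (2013) obtains the same order for relative error. In the other direction, the only general bound that we know of is the order $\epsilon^{-(d-1)/2}$, for relative error, that is forced by a single Euclidean tangent space.

This paper finds the range of possible orders for closed manifolds. Firstly, every closed manifold needs order $\epsilon^{-(d+1)/2}$ test functions [Theorem 4]. Secondly, this exponent is attained, as is every multiple of $1/2$ between it and $d$ [Theorem 5]. For instance, the round two-sphere needs order $\epsilon^{-2}$ functions, but flattening it into a spheroid by any fixed amount lowers the order to $\epsilon^{-3/2}$. Thirdly, topology can rule out any gain over a net. It does so for every metric on every closed surface other than the sphere [Theorem 6], and for an open dense set of metrics on every closed aspherical manifold [Theorem 7]. Lastly, on those manifolds the loop needs order $n$ passes to resolve $n$ evenly spread points at the scale of their spacing [Corollary 8]. This is the same order as one shortest path search from each point.

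All of these effects come from the cut locus. A test function that is nearly optimal for a pair joined by two shortest paths must have an approximate crease at each endpoint. Such creases occupy little volume, while on a closed manifold they are required everywhere. Savings over a net are possible when one crease can serve many pairs.

The upper bounds are existence statements, and we do not claim that a random search finds the functions we construct. One natural continuation is to learn these functions from samples. Another is to decide whether Theorem 7 holds for every metric when $d\geq3$.

## 2. Conventions

Throughout, $M$ is a closed (compact, without boundary) connected $C^\infty$ Riemannian manifold of dimension $d\geq1$, with distance $\operatorname{dist}=\operatorname{dist}_M$ and injectivity radius $\iota$. A *test function* is a 1-Lipschitz function $M\to\mathbb R$. We write $\mathbb S^m$ for the round unit sphere.

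Constants $c,C>0$, and those implicit in $\mathcal O$ and $\asymp$, may depend on $M$ but not on $\epsilon$. Asymptotic statements refer to $\epsilon\to0$. In a coordinate chart, we use the metric to regard a velocity $v$ as a covector, and write $v\cdot\xi$ for its value on a coordinate vector $\xi$.

## 3. Background

### 3.1. Geometry

We recall some standard facts about geodesics (e.g. Sakai, 1996). Call $(x,y)$ a *cut pair* if $y$ lies in the cut locus of $x$. Equivalently, either more than one minimizing geodesic joins $x$ to $y$, or the two points are conjugate along a minimizing geodesic. The cut time is continuous on the unit tangent bundle. Hence the cut pairs form a compact set, on which $\operatorname{dist}\geq\iota$.

For $x\neq y$, let $V(x,y)\subset T_xM$ be the set of initial unit velocities of minimizing geodesics from $x$ to $y$, and let

$$K(x,y)=\operatorname{conv}V(x,y).$$

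Both sets are compact and upper semicontinuous in $(x,y)$. By the *first variation formula*, the one-sided derivative of $\operatorname{dist}(-,y)$ at $x$ in the direction $\xi$ is $-\max_{v\in V(x,y)}\langle v,\xi\rangle$.

Suppose that $x$ and $y$ are joined by finitely many minimizing geodesics and are conjugate along none of them. Then each of these geodesics has a unique continuation under small changes of the endpoints and of the metric. Their lengths $d_j$ vary smoothly, and locally $\operatorname{dist}=\min_jd_j$.

**Example 1.** On $\mathbb S^d$, the set $K(x,-x)$ is the whole unit ball of $T_x\mathbb S^d$.

### 3.2. Calibrations

**Definition 1.** A test function $f$ *$\epsilon$-calibrates* the ordered pair $(x,y)$ if

$$f(y)-f(x)\geq\operatorname{dist}(x,y)-\epsilon.$$

**Example 2.** If $\operatorname{dist}(p,x)\leq\epsilon/2$, then $\operatorname{dist}(p,-)$ $\epsilon$-calibrates $(x,y)$ for every $y$.

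**Lemma 2.** A family of test functions that $\epsilon$-calibrates every cut pair $\epsilon$-calibrates every pair.

*Proof.* Extend a minimizing geodesic from $x$ to $y$ up to its cut point $z$. If $f$ $\epsilon$-calibrates $(x,z)$, then

$$f(y)-f(x)\geq f(z)-f(x)-\operatorname{dist}(y,z)\geq\operatorname{dist}(x,y)-\epsilon.\qquad\square$$

### 3.3. Embeddings

A list of $N$ test functions is a 1-Lipschitz map $M\to\ell_\infty^N$. For finite metric spaces, it is classical to bound the dimension of such embeddings by asking which pairs one coordinate can calibrate (Witsenhausen, 1986; Ball, 1990). Finite doubling spaces admit almost isometric embeddings of low dimension (Neiman, 2016).

For closed manifolds, the existence of finite-dimensional $(1+\epsilon)$-bi-Lipschitz embeddings was sketched by Guth (2006) and proved by Katz and Katz (2011). Röer (2013) bounded their dimension by $\mathcal O(\epsilon^{-d})$. Differentiating such an embedding at a point yields a polytope with at most $2N$ facets that approximates a Euclidean ball. This forces $N\geq c\epsilon^{-(d-1)/2}$, which is the correct order for approximation by polytopes (Dudley, 1974; Bronshtein and Ivanov, 1975). A better lower bound must therefore use more than one tangent space.

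### 3.4. Distance Estimation

Let $M$ be isometrically embedded in a Euclidean space and let $x_1,\dots,x_n\in M$. The *covering radius* of these points is $\max_{y\in M}\min_a\operatorname{dist}(x_a,y)$.

The loop of Asta (2021, Section 4, rule (5)) starts from the matrix of Euclidean distances. Pass $t$ picks a combination of eigenvectors, divides it by an estimate of its Lipschitz constant to get a vector $u^t\in\mathbb R^n$, and takes entrywise maxima. After $T$ passes the output is

$$D_{ab}=\max\Big(\|x_a-x_b\|,\ \max_{1\leq t\leq T}|u^t_a-u^t_b|\Big).\tag{2}$$

We will use nothing about the loop except the form of (2).

## 4. Number of Test Functions

**Definition 3.** Let $N_M(\epsilon)$ be the least $N$ for which there are test functions $f_1,\dots,f_N$ with

$$\max_i|f_i(x)-f_i(y)|\geq\operatorname{dist}(x,y)-\epsilon\quad\text{for all }x,y\in M.$$

Define $N^\times_M(\epsilon)$ in the same way, with $(1-\epsilon)\operatorname{dist}(x,y)$ on the right.

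Our main result is the lower bound in the following theorem.

**Theorem 4.** For every $M$ and all sufficiently small $\epsilon$,

$$c\,\epsilon^{-(d+1)/2}\leq N_M(\epsilon)\leq C\epsilon^{-d}.$$

Neither exponent can be improved in general. For $m\geq2$ and $0<b<1$, define the *oblate spheroid*

$$\Sigma^m_b=\{(u,z)\in\mathbb R^m\times\mathbb R:\ \|u\|^2+z^2/b^2=1\}.$$

**Theorem 5.** Fix $0<b<1$. We have $N_M(\epsilon)\asymp\epsilon^{-(d+k)/2}$ in each of the following cases:

1. $k=1$, $d\geq2$ and $M=\Sigma^d_b$;
2. $2\leq k\leq d-1$ and $M=\Sigma_b^{d-k+1}\times\mathbb S^{k-1}$;
3. $k=d$ and $M=\mathbb S^d$.

For surfaces, we can say exactly when a net has the optimal order. Call $x$ *unbranched* if at most two minimizing geodesics join $x$ to any other point.

**Theorem 6.** Let $d=2$. If $M$ is diffeomorphic to the sphere and almost every point is unbranched, then $N_M(\epsilon)=o(\epsilon^{-2})$. In every other case, $N_M(\epsilon)\asymp\epsilon^{-2}$.

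A manifold is *aspherical* if its universal cover is contractible. Tori and hyperbolic manifolds are examples.

**Theorem 7.** On a closed aspherical manifold of dimension $d\geq2$, there is a $C^\infty$-open and dense set of metrics for which $N_M(\epsilon)\asymp\epsilon^{-d}$.

**Corollary 8.** Let $M$ be isometrically embedded in a Euclidean space. There is $c_0>0$ with the following property. Let $x_1,\dots,x_n\in M$ have covering radius $\delta$, let $u^1,\dots,u^T\in\mathbb R^n$ be arbitrary, and suppose that the matrix (2) satisfies $|D_{ab}-\operatorname{dist}(x_a,x_b)|\leq\epsilon$ for all $a,b$. If $\epsilon+4\delta<c_0$, then

$$T\geq N_M(2\epsilon+4\delta)\geq c\,(\epsilon+\delta)^{-(d+1)/2}.$$

In particular, if $\epsilon$ and $\delta$ are $\mathcal O(n^{-1/d})$, then $T\geq cn^{(d+1)/(2d)}$, and $T\geq cn$ whenever $N_M(\epsilon)\asymp\epsilon^{-d}$. Conversely, restricting an optimal family of test functions to the sample gives a matrix of the form (2) with error at most $\epsilon$ and $T=N_M(\epsilon)$.

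**Corollary 9.** Theorems 4–7 also hold with $N^\times_M$ in place of $N_M$.

## 5. Proofs

For $1\leq k\leq d$ and $\rho>0$, let $W_{k,\rho}\subset TM$ be the set of $(x,w)$ such that some $K(x,y)$ contains a closed $k$-dimensional disc with center $w$ and radius $\rho$. Any such $(x,y)$ is a cut pair, so $W_{k,\rho}$ is compact by upper semicontinuity. Let

$$W_k=\bigcup_{\rho>0}W_{k,\rho}.$$

### 5.1. Directions

The following lemma is where the absence of a boundary is essential. Its case $w=0$ is the theorem of Galaz-García and Guijarro (2015) that every point is critical, proved earlier for surfaces by Bárány et al. (2013). We use a variant of the degree argument of Galaz-García and Guijarro.

**Lemma 10.** Fix $x\in M$ and let $M'=\{y:\operatorname{dist}(x,y)\geq\iota/2\}$. For each continuous map $w$ from $M'$ to the open unit ball of $T_xM$, there is $y\in M'$ with $w(y)\in K(x,y)$. Moreover, $w(y)$ is the midpoint of a nondegenerate segment in $K(x,y)$.

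*Proof.* Suppose there is no such $y$. For each $y\in M'$, separation gives a vector $e$ with $\langle e,v-w(y)\rangle>0$ for all $v\in V(x,y)$. By upper semicontinuity, the same $e$ works near $y$. A partition of unity then gives a smooth map $e:M'\to T_xM\setminus\{0\}$ such that

$$\langle e(y),v-w(y)\rangle>0\quad\text{for all }y\in M',\ v\in V(x,y).$$

The boundary of $M'$ consists of the points $y=\exp_x(\iota v/2)$ with $\|v\|=1$, and there $V(x,y)=\{v\}$. On the boundary, straight-line homotopies join $e(y)$ to $v-w(y)$, and then to $v$, without passing through $0$. So $e/\|e\|$ has degree one modulo two on $\partial M'$. This is impossible for a map that extends over the compact manifold $M'$.

The last claim holds because every extreme point of $K(x,y)$ is a unit vector. $\square$

### 5.2. Volume bounds

The next proposition shows that one test function serves only a small part of $W_{k,\rho}$. The shear in its proof is the device of Minty (1962) for monotone sets. The estimate is a relative of the bounds of Alberti, Ambrosio and Cannarsa (1992) on singular sets of convex functions.

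**Proposition 11.** If $W_k$ has positive measure in $TM$, then $N_M(\epsilon)\geq c\epsilon^{-(d+k)/2}$.

*Proof.* Choose $\rho>0$ and a closed coordinate ball $U$, of diameter at most $\iota/4$, over which $W_{k,\rho}$ has positive measure. We work in these coordinates. Each disc in the definition of $W_{k,\rho}$ then contains a concentric Euclidean $k$-disc of some fixed radius $\rho'>0$.

Suppose $f$ $\epsilon$-calibrates a cut pair $(x,y)$ with $x\in U$. Let $v\in V(x,y)$ and $p=\exp_x(\iota v/2)$. As in Lemma 2, $f(p)\geq f(x)+\iota/2-\epsilon$. On $U$, the function $\operatorname{dist}(-,p)$ takes values in $[\iota/4,3\iota/4]$, so it is smooth with uniformly bounded second derivatives. Its differential at $x$ is $-v$. Since $f(x')\geq f(p)-\operatorname{dist}(x',p)$, we get

$$f(x')\geq f(x)+v\cdot(x'-x)-C_1\|x'-x\|^2-\epsilon\quad\text{for all }x'\in U,\tag{3}$$

where $C_1$ depends only on $U$. This inequality is affine in $v$, so it holds for all $v\in K(x,y)$.

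Let $G_f$ be the compact set of those $(x,w)\in W_{k,\rho}$ with $x\in U$ for which the point $y$ in the definition of $W_{k,\rho}$ can be chosen so that $f$ $\epsilon$-calibrates $(x,y)$. Put $A=2C_1+1$. Suppose that $(x,w),(x',w')\in G_f$ satisfy

$$w+Ax=w'+Ax'.$$

Let $w+e$ be any point of the disc centered at $w$. Apply (3) at $x$ with $v=w+e$, apply it at $x'$ with $v=w'$, and add. Since $w-w'=A(x'-x)$, the result is

$$e\cdot(x'-x)+\|x'-x\|^2\leq2\epsilon.$$

Taking $e=0$ shows that $\|x'-x\|\leq\sqrt{2\epsilon}$. Varying $e$ shows that the projection of $x'-x$ onto the $k$-plane parallel to the disc has length at most $2\epsilon/\rho'$.

Thus, for each $z\in\mathbb R^d$, the set $\{x:(x,z-Ax)\in G_f\}$ has volume $\mathcal O(\epsilon^k\epsilon^{(d-k)/2})$. It is empty unless $z$ lies in a fixed bounded set. The shear $(x,w)\mapsto(x,w+Ax)$ preserves volume, so $G_f$ has volume $\mathcal O(\epsilon^{(d+k)/2})$, uniformly in $f$.

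If $f_1,\dots,f_N$ are as in Definition 3, then the $2N$ sets $G_{\pm f_i}$ cover the part of $W_{k,\rho}$ over $U$. Comparing volumes gives the result. $\square$

**Corollary 12.** Suppose that for each $x$ in a set of positive measure, some $K(x,y)$ has nonempty interior. Then $N_M(\epsilon)\geq c\epsilon^{-d}$.

*Proof.* The fiber of $W_d$ over each such $x$ contains an open set. Apply Fubini's Theorem and Proposition 11. $\square$

### 5.3. Constructions

Our test functions are minima of shifted distance functions, so they are automatically 1-Lipschitz. On a spheroid, we take the minimum over a whole parallel. The use of a $\sqrt\epsilon$-net on a large sphere follows Dudley (1974) and Bronshtein and Ivanov (1975).

**Lemma 13.** Let $j\geq1$ and $M=\Sigma_b^{j+1}\times Q$, where $Q$ is a closed connected Riemannian manifold of dimension $m\geq0$. Then $N_M(\epsilon)=\mathcal O(\epsilon^{-j/2-m-1})$.

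*Proof.* For $\omega\in\mathbb S^j$ and $s=(\phi,q)\in S=[-\pi/2,\pi/2]\times Q$, let

$$P(\omega,s)=\big((\omega\cos\phi,\ b\sin\phi),\ q\big).$$

This map is onto $M$ and is 1-Lipschitz in $s$.

Fix $s\in S$, $y\in M$ and $\omega_0\in\mathbb S^j$, and let $F(\omega)=\operatorname{dist}(P(\omega,s),y)$. There is $\xi\perp\omega_0$ with $\|\xi\|\leq1$ such that

$$F(\omega)\geq F(\omega_0)+\xi\cdot(\omega-\omega_0)-C_b\|\omega-\omega_0\|^2\quad\text{for all }\omega\in\mathbb S^j.$$

When $Q$ is a point, this is Lemma 19 in the Appendix. The general case follows because $t\mapsto\sqrt{t^2+a^2}$ is convex on $[0,\infty)$ with slopes in $[0,1]$.

Let $A=2C_b+2$ and $p_0=\xi+\sqrt{A^2-\|\xi\|^2}\,\omega_0$, so that $\|p_0\|=A$. The square root is at least $2C_b+1$, and $\omega_0\cdot(\omega-\omega_0)=-\frac12\|\omega-\omega_0\|^2$. Hence

$$F(\omega)\geq F(\omega_0)+p_0\cdot(\omega-\omega_0)+\tfrac12\|\omega-\omega_0\|^2.$$

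It follows that whenever $\|p-p_0\|\leq\sqrt\epsilon$,

$$F(\omega)-p\cdot\omega\geq F(\omega_0)-p\cdot\omega_0-\epsilon/2\quad\text{for all }\omega.\tag{4}$$

Define

$$f_{p,s}(z)=\min_{\omega\in\mathbb S^j}\big[\operatorname{dist}(P(\omega,s),z)-p\cdot\omega\big].$$

Then $f_{p,s}(P(\omega_0,s))\leq-p\cdot\omega_0$, so (4) says that $f_{p,s}$ $(\epsilon/2)$-calibrates $(P(\omega_0,s),y)$. It therefore $\epsilon$-calibrates $(x,y)$ for every $x$ within $\epsilon/4$ of $P(\omega_0,s)$.

Let $s$ range over an $(\epsilon/4)$-net of $S$, and $p$ over a $\sqrt\epsilon$-net of the sphere of radius $A$ in $\mathbb R^{j+1}$. The resulting $\mathcal O(\epsilon^{-m-1}\epsilon^{-j/2})$ functions $\epsilon$-calibrate every pair. $\square$

The second construction needs no symmetry. It uses instead the fact that certain chords cannot cross.

**Lemma 14.** Let $M$ be diffeomorphic to the two-sphere, let $x_0$ be unbranched, and let $L$ be a positive integer. For each sufficiently small closed geodesic disc $E$ centered at $x_0$, the following holds for all sufficiently small $\epsilon$. There is a family of at most $3\operatorname{area}(E)/(L\epsilon^2)$ test functions that $9\epsilon$-calibrates every cut pair $(x,y)$ with $x\in E$.

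*Proof.* We use normal coordinates at $x_0$. Let $B$ be the closed unit disc of $T_{x_0}M=\mathbb R^2$. Each $K(x_0,y)$ is a boundary point or a chord of $B$. By Lemma 10, the chords cover the interior of $B$.

The chords belonging to distinct points $y,y'$ are disjoint. They share no endpoint, because a geodesic has only one cut point. The two geodesics to $y$ form a Jordan curve, which the two geodesics to $y'$ meet only at $x_0$. If the chords crossed, the geodesics to $y'$ would start on opposite sides of this curve and could not end at the same point.

Choose finitely many of these chords so that every open disc of radius $1/L$ in $B$ meets one. They cut $B$ into closed convex cells $R$, and each $K(x_0,y)$ lies in a single cell. The width of a planar convex body is at most three times its inradius (Blaschke's theorem; see Eggleston, 1958). So for each cell there is an affine function $\ell_R$, with unit gradient $n_R$, such that $|\ell_R|\leq2/L$ on $R$.

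Let $\ell_1,\ell_2,\dots$ be nonzero affine functions vanishing on the chosen chords, and let $G=A\sum_i|\ell_i|$ with $A>0$. On each cell $R$, the function $G$ agrees with an affine function $G_R$, whose gradient we denote by $\xi_R$. The difference $G-G_R$ is positive on $B\setminus R$, and the compact set $B\cap\{|\ell_R|\geq3/L\}$ misses $R$. We can therefore fix $A$ so large that

$$G-G_R\geq L|\ell_R|-3\quad\text{on }B,\text{ for every }R.$$

Let $F(\zeta)=\max_{v\in B}(\zeta\cdot v-G(v))$. Suppose that

$$\zeta=\xi_R+sn_R+u,\qquad|s|\leq L,\quad\|u\|\leq1.\tag{5}$$

For $v\in B$ and $v_0\in R$, the difference $(\zeta\cdot v-G(v))-(\zeta\cdot v_0-G(v_0))$ equals

$$s(\ell_R(v)-\ell_R(v_0))+u\cdot(v-v_0)-(G-G_R)(v),$$

which is at most $7$. Thus $F(\zeta)\leq\zeta\cdot v_0-G(v_0)+7$ for every $v_0\in R$, and so

$$F(\zeta')\geq F(\zeta)+\max_{v_0\in R}v_0\cdot(\zeta'-\zeta)-7\quad\text{for all }\zeta'\in\mathbb R^2.\tag{6}$$

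Let $H=\max_R\|\xi_R\|+L+1$. By upper semicontinuity and compactness, $x_0$ has an open neighborhood $U$ with the following property. For each $y$ with $\operatorname{dist}(x_0,y)\geq\iota/2$, there is one cell $R$ such that $V(x',y)$ lies within $1/H$ of $R$ for all $x'\in U$. Take $E\subset U$ of radius less than $\iota/2$.

Let $\Lambda=(\mathbb Z\times L\mathbb Z)\cup(L\mathbb Z\times\mathbb Z)$. For each $\lambda\in\Lambda$ such that $\epsilon\lambda$ is within $H\epsilon$ of $E$ in coordinates, define

$$f_\lambda(z)=\min_{\|\zeta'\|\leq H}\big[\epsilon F(\zeta')+\operatorname{dist}(\epsilon(\lambda+\zeta'),z)\big].$$

The periodic set $\Lambda$ has density less than $2/L$. So the number of these functions is as claimed, once $E$ and then $\epsilon$ are small.

Let $(x,y)$ be a cut pair with $x\in E$, and let $R$ be the cell associated with $y$. The segment $\{x/\epsilon-\xi_R-sn_R:|s|\leq L\}$ has length $2L>\sqrt2L$. It therefore meets a line of the square grid of side $L$, and passes within distance $1$ of some $\lambda\in\Lambda$. Then $\zeta=x/\epsilon-\lambda$ has the form (5), so $\|\zeta\|\leq H$ and $f_\lambda(x)\leq\epsilon F(\zeta)$.

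For $\|\zeta'\|\leq H$ and small $\epsilon$, the coordinate segment from $x$ to $\epsilon(\lambda+\zeta')$ lies in $U$. Integrating the first variation formula along it gives

$$\operatorname{dist}(\epsilon(\lambda+\zeta'),y)\geq\operatorname{dist}(x,y)-\epsilon\max_{v_0\in R}v_0\cdot(\zeta'-\zeta)-2\epsilon.$$

Together with (6), this yields $f_\lambda(y)\geq\epsilon F(\zeta)+\operatorname{dist}(x,y)-9\epsilon$. $\square$

### 5.4. Topological obstructions

#### 5.4.1. Aspherical manifolds

The following is a standard nerve argument.

**Lemma 15.** If $M$ is aspherical, then each $x\in M$ is joined to some point by at least $d+1$ minimizing geodesics.

*Proof.* Let $\Gamma$ be the deck group of the universal cover $\tilde M$, and let $\tilde x$ be a lift of $x$. If the claim fails, each point of $\tilde M$ has at most $d$ nearest points in $\Gamma\tilde x$. By cocompactness, there is $\tau>0$ such that for each $z\in\tilde M$ at most $d$ of the numbers

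$$\max\big(0,\ \tau+\operatorname{dist}(z,\Gamma\tilde x)-\operatorname{dist}(z,\gamma\tilde x)\big),\qquad\gamma\in\Gamma,$$

are nonzero. After normalization, they define an equivariant map from $\tilde M$ to the $(d-1)$-dimensional complex $X$ whose simplices are the subsets of $\Gamma$ with at most $d$ elements.

The group $\Gamma$ is torsion-free, so it acts freely on the simplices of $X$. Since $\tilde M$ is contractible, there is an equivariant map $X\to\tilde M$, and the composite $\tilde M\to X\to\tilde M$ is equivariantly homotopic to the identity. So the identity of $M$ factors through $X/\Gamma$ up to homotopy. This contradicts $H_d(M;\mathbb Z/2)\neq0$. $\square$

#### 5.4.2. Non-orientable surfaces

Every point of the round projective plane is unbranched, so Corollary 12 does not cover all non-orientable surfaces. For these we must use both endpoints of a geodesic. Call a pair *one-sided* if it is joined by exactly two minimizing geodesics, it is conjugate along neither, and the loop that they form reverses orientation.

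**Lemma 16.** If $x_0$ is an unbranched point of a non-orientable surface, then some pair $(x_0,y_0)$ is one-sided.

*Proof.* In the connected orientation double cover, the set of points equidistant from the two lifts of $x_0$ separates those lifts. It meets every path in a thin strip of parallel paths running from near one lift to near the other, so it has positive one-dimensional Hausdorff measure. The same is true of its image $Y\subset M$. Each point of $Y$ is joined to $x_0$ by two minimizing geodesics that form an orientation-reversing loop, and by no others.

Let $\lambda(\theta)$ be the first conjugate distance from $x_0$ in the unit direction $\theta$, and let $\beta(\theta)=\exp_{x_0}(\lambda(\theta)\theta)$. On the open set where $\lambda$ is finite, it is smooth and $\|\beta'\|=|\lambda'|$.

Suppose that the geodesic in direction $\theta$ minimizes up to $\beta(\theta)$, and that $\lambda'(\theta)\neq0$. Take any nearby $\theta'$ with $\lambda(\theta')<\lambda(\theta)$. Follow the geodesic in direction $\theta'$ to $\beta(\theta')$, and then follow $\beta$ to $\beta(\theta)$. This path has length $\lambda(\theta)$, so it is minimizing. There are infinitely many choices of $\theta'$, which is impossible since $x_0$ is unbranched.

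Hence every point conjugate to $x_0$ along a minimizing geodesic lies in $\beta(\{\beta'=0\})$. This set has one-dimensional Hausdorff measure zero. Choose $y_0\in Y$ outside it. $\square$

**Lemma 17.** If a surface $M$ has a one-sided pair, then $N_M(\epsilon)\geq c\epsilon^{-2}$.

*Proof.* Near the pair $(x_0,y_0)$, write $\operatorname{dist}=\min(d_1,d_2)$ and $h=d_1-d_2$. Let $v_j$ and $u_j$ be the initial and terminal velocities of the two geodesics, and let $\ell$ be their length. Then $v_1\neq v_2$ and $u_1\neq u_2$. Choose unit vectors $\xi\perp v_1-v_2$ and $\eta\perp u_1-u_2$.

Let $n_j$ be parallel unit normal fields along the geodesics, chosen so that the frames $(v_j,n_j(0))$ have the same orientation. Let $J_j$ solve the scalar Jacobi equation with $J_j(0)=0$ and $J_j'(0)=1$, so that $J_j(\ell)>0$. The mixed derivatives at $(x_0,y_0)$ are

$$m_j=\partial_x\partial_yd_j(\xi,\eta)=-\frac{\langle\xi,n_j(0)\rangle\langle\eta,n_j(\ell)\rangle}{J_j(\ell)}.$$

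Reflection in the line of $\xi$ exchanges $v_1$ and $v_2$, and so takes $n_1(0)$ to $-n_2(0)$. Thus $\langle\xi,n_1(0)\rangle=-\langle\xi,n_2(0)\rangle$, and this number is nonzero because the reflection does not fix $v_1$. At $y_0$ the two frames have opposite orientations, so the same reasoning gives $\langle\eta,n_1(\ell)\rangle=\langle\eta,n_2(\ell)\rangle\neq0$. Therefore

$$m_1m_2<0.\tag{7}$$

Choose coordinates $x=(s,\sigma)$ and $y=(t,\tau)$ centered at $x_0$ and $y_0$, with $\partial_s=\xi$ and $\partial_t=\eta$ there. At the origin, $h_s=h_t=0$, while $h_\sigma$ and $h_\tau$ are nonzero. We work in a closed coordinate box of small size $\rho$, and the constants below do not depend on $\rho$. In this box, $Z=\{h=0\}$ is a graph over a set of positive volume in the variables $(s,t,\sigma)$.

Suppose that $f$ $\epsilon$-calibrates two pairs $(x,y),(x',y')\in Z$. Since $f$ is 1-Lipschitz,

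$$\operatorname{dist}(x,y)+\operatorname{dist}(x',y')\leq d_i(x',y)+d_j(x,y')+2\epsilon\qquad(i,j\in\{1,2\}).$$

Put $Q_j=d_j(x,y)+d_j(x',y')-d_j(x',y)-d_j(x,y')$. The four inequalities become

$$Q_1\leq2\epsilon,\qquad Q_2\leq2\epsilon,\qquad Q_2-2\epsilon\leq h(x',y)\leq2\epsilon-Q_1.\tag{8}$$

Write $\Delta x=x'-x$, and similarly for the other variables. The number $Q_j$ is an average of $\partial_x\partial_yd_j(\Delta x,\Delta y)$ over points of the box. So (8) gives $|h(x',y)|\leq2\epsilon+C\|\Delta x\|\|\Delta y\|$. On the other hand, $h(x,y)=h(x',y')=0$ implies that

$$h(x',y)=h_\sigma(0)\Delta\sigma+\mathcal O(\rho\|\Delta x\|)=-h_\tau(0)\Delta\tau+\mathcal O(\rho\|\Delta y\|).$$

For small $\rho$, we conclude that

$$|\Delta\sigma|\leq C(\epsilon+\rho|\Delta s|),\qquad|\Delta\tau|\leq C(\epsilon+\rho|\Delta t|).\tag{9}$$

Consequently $Q_j=m_j\Delta s\Delta t+\mathcal O(\rho|\Delta s\Delta t|+\epsilon)$. By (7), one of the two numbers $m_j\Delta s\Delta t$ is nonnegative. Fixing $\rho$ small and using (8), we obtain

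$$|\Delta s\,\Delta t|\leq C\epsilon.\tag{10}$$

Let $Z_f\subset Z$ be the compact set of pairs that $f$ $\epsilon$-calibrates, and project it to the $(s,t)$-plane. Take two points of the projection with the least and the greatest $s$, and let $a$ be the difference of these values. If $a=0$, the projection has area zero. Otherwise, every point of the projection differs in $s$ by at least $a/2$ from one of the two, and by (10) it differs from that one in $t$ by at most $2C\epsilon/a$. So the projection has area at most $8C\epsilon$.

By (9), $\sigma$ varies by at most $C\epsilon$ over each point of the projection. Hence $Z_f$ has volume $\mathcal O(\epsilon^2)$ in the variables $(s,t,\sigma)$. Since $2N_M(\epsilon)$ such sets cover $Z$, the result follows. $\square$

### 5.5. Main results

*Proof of Theorem 4.* The upper bound follows from Example 2, applied to an $(\epsilon/2)$-net. Lemma 10, applied to constant maps $w$, shows that $W_1$ contains the open unit ball of every tangent space. Proposition 11 with $k=1$ gives the lower bound. $\square$

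*Proof of Theorem 5.* Case 3 follows from Example 1, Corollary 12 and Theorem 4. Lemma 13, with $j=d-k$ and $m=k-1$, gives the upper bounds in cases 1 and 2. Theorem 4 gives the lower bound in case 1.

In case 2, write $M=\Sigma\times\mathbb S^{k-1}$, $x=(x_1,x_2)$ and $y=(y_1,-x_2)$. Let $t=\operatorname{dist}_\Sigma(x_1,y_1)>0$ and let $B$ be the unit ball of $T_{x_2}\mathbb S^{k-1}$. Then

$$K(x,y)=a_1K_\Sigma(x_1,y_1)\times a_2B,\qquad(a_1,a_2)=\frac{(t,\pi)}{\sqrt{t^2+\pi^2}}.$$

When $t$ is at least half the injectivity radius of $\Sigma$, both $a_1$ and $a_2$ exceed a constant $c_1>0$. Let $\|w_1\|,\|w_2\|<c_1$, and apply Lemma 10 on $\Sigma$ to the map $y_1\mapsto w_1/a_1$. We obtain $y$ such that $K(x,y)$ contains the product of a segment centered at $w_1$ and a $(k-1)$-ball centered at $w_2$. Hence $W_k$ contains a neighborhood of the zero section, and Proposition 11 applies. $\square$

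*Proof of Theorem 6.* Three distinct unit vectors in the plane are the vertices of a nondegenerate triangle. So Corollary 12 and Theorem 4 give $N_M(\epsilon)\asymp\epsilon^{-2}$ unless almost every point is unbranched. Assume from now on that almost every point is unbranched. If $M$ is non-orientable, Lemmas 16 and 17 give the same conclusion. Orientable surfaces of positive genus are aspherical, so Lemma 15 excludes them.

It remains to treat the sphere. Fix $L$. By the Vitali Covering Theorem, there are finitely many disjoint discs as in Lemma 14 whose complement has area less than $1/L$. The boundary of this complement has area zero. So for small $\epsilon$, the complement has an $\epsilon$-net of at most $C/(L\epsilon^2)$ points, with $C$ independent of $L$.

Take the distance functions from these points together with the families from Lemma 14. They $9\epsilon$-calibrate every cut pair, and hence every pair by Lemma 2. Therefore

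$$\limsup_{\epsilon\to0}\epsilon^2N_M(9\epsilon)\leq\frac{3\operatorname{area}(M)+C}{L}.$$

Let $L\to\infty$. $\square$

*Proof of Theorem 7.* Let $\mathcal U$ be the set of metrics for which some pair $(x,y)$ is joined by exactly $d+1$ minimizing geodesics, is conjugate along none of them, and has affinely independent velocities at each of its two endpoints.

Near such a pair, $\operatorname{dist}=\min(d_0,\dots,d_d)$. The terminal velocities are affinely independent, so the Implicit Function Theorem solves $d_0=\dots=d_d$ for $y$, for all nearby $x$ and all nearby metrics. Thus $\mathcal U$ is open. Moreover, for a metric in $\mathcal U$, some $K(x,y)$ is a $d$-simplex for every $x$ in an open set. Corollary 12 and Theorem 4 then give $N_M(\epsilon)\asymp\epsilon^{-d}$.

To prove density, start from any metric $g$. Lemma 15 gives distinct minimizing geodesics $\gamma_0,\dots,\gamma_d$ from a point $x$ to a point $y$. They meet only at their endpoints. Choose a smooth $\psi\geq0$ that vanishes exactly on their union, and whose Hessian is positive definite normal to each $\gamma_j$ near its midpoint.

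For small $\eta>0$, let $g_1=(1+\eta\psi)g$. The $\gamma_j$ are the only $g_1$-minimizing geodesics from $x$ to $y$. The index form of $\gamma_j$ on normal fields $J$ was nonnegative, and it has gained a positive multiple of $\int\operatorname{Hess}\psi(J,J)$. A null field for the new form is therefore a $g$-Jacobi field that vanishes near the midpoint, and so is zero. Hence $x$ and $y$ are not $g_1$-conjugate along any $\gamma_j$.

Next choose curves $\tilde\gamma_j$ from $x$ to $y$ that are $C^\infty$-close to the $\gamma_j$, are $g_1$-geodesic outside their middle thirds, and have affinely independent unit velocities at both ends. This is possible because $d+1$ generic unit vectors in $\mathbb R^d$ are affinely independent.

A curve is a geodesic of $e^{2u}g_1$, up to parametrization, exactly when its $g_1$-curvature vector is the normal component of $\nabla u$. Choose a $C^\infty$-small function $u$, supported in disjoint tubes around the middle halves of the curves, with this normal derivative along each $\tilde\gamma_j$. The values of $u$ along the curves are still free. Take them to be small multiples of bump functions, chosen so that all $d+1$ lengths are equal.

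If these perturbations are small, every minimizing geodesic of $e^{2u}g_1$ from $x$ to $y$ is close to some $\gamma_j$. By nonconjugacy it equals $\tilde\gamma_j$. Since the lengths agree, all the $\tilde\gamma_j$ are minimizing, and $e^{2u}g_1\in\mathcal U$. $\square$

*Proof of Corollary 8.* Suppose that $\|x-y\|=\operatorname{dist}(x,y)>0$. Then the straight segment is the only minimizing geodesic from $x$ to $y$. It is critical for the ambient energy, so its second variation in $M$ is a restriction of the ambient second variation, which is positive definite. Thus $(x,y)$ is not a cut pair. By compactness, there is $c_0>0$ such that $\|x-y\|\leq\operatorname{dist}(x,y)-c_0$ for all cut pairs.

Define test functions $f_t(z)=\min_a[u^t_a+\operatorname{dist}(x_a,z)]$. Since $|u^t_a-u^t_b|\leq\operatorname{dist}(x_a,x_b)+\epsilon$, we have

$$u^t_a-\epsilon\leq f_t(x_a)\leq u^t_a.$$

Given a cut pair $(x,y)$, choose $x_a$ and $x_b$ within $\delta$ of $x$ and $y$. Then

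$$\|x_a-x_b\|\leq\operatorname{dist}(x_a,x_b)+4\delta-c_0<\operatorname{dist}(x_a,x_b)-\epsilon\leq D_{ab}.$$

So $D_{ab}=|u^t_a-u^t_b|$ for some $t$, and $|f_t(x)-f_t(y)|\geq\operatorname{dist}(x,y)-2\epsilon-4\delta$. Lemma 2, applied to the functions $\pm f_t$, gives $T\geq N_M(2\epsilon+4\delta)$. After shrinking $c_0$, Theorem 4 gives the second inequality. $\square$

*Proof of Corollary 9.* Since $d/2<(d+1)/2$, it suffices to show that

$$N_M(\epsilon\operatorname{diam}M)\leq N^\times_M(\epsilon)\leq N_M(\epsilon\iota/4)+C\epsilon^{-d/2}.$$

The first inequality is immediate. For the second, additive error $\epsilon\iota/4$ is enough for all pairs at distance at least $\iota/4$.

If $0<\operatorname{dist}(x,y)<\iota/4$, extend the unit-speed geodesic $\gamma$ from $x$ to $y$ backwards by $\iota/4$, to a point $p_0$. Between $x$ and $y$ we have $\nabla\operatorname{dist}(p_0,-)=\dot\gamma$. By smoothness, if $\operatorname{dist}(p,p_0)\leq c\sqrt\epsilon$, then the unit vector $\nabla\operatorname{dist}(p,-)$ is within $\sqrt{2\epsilon}$ of $\dot\gamma$ there. Its inner product with $\dot\gamma$ is then at least $1-\epsilon$. Integrating along $\gamma$ shows that the distance functions from a $c\sqrt\epsilon$-net serve all of these pairs. $\square$

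## Appendix A. Spheroids

We show that distances on an oblate spheroid are uniformly semiconvex along parallels. The description of geodesics used here goes back to Clairaut and Bessel, and the cut locus itself is well known (e.g. Sinclair and Tanaka, 2007). We derive the quantitative statement that we need.

Write $(\phi,\omega)$ for the point $(\omega\cos\phi,b\sin\phi)$ of $\Sigma_b^{j+1}$. The metric is

$$\mu^2d\phi^2+\cos^2\!\phi\;g_{\mathbb S^j},\qquad\mu=\sqrt{1-(1-b^2)\cos^2\phi}.$$

Fix latitudes $\phi_0,\phi_1$. The distance from $(\phi_0,\omega)$ to $(\phi_1,\omega')$ is a function $\Phi(\alpha)$ of the angle $\alpha\in[0,\pi]$ between $\omega$ and $\omega'$. This function does not depend on $j$. Indeed, the two points lie in a copy of $\Sigma_b^2$, and the map to $\Sigma_b^2$ that records latitude and angle from $\omega'$ is 1-Lipschitz. Let

$$\kappa=\frac{2}{\pi(1-b^2)}.$$

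**Lemma 18.** Suppose that $|\phi_0|$ and $|\phi_1|$ are distinct and less than $\pi/2$. Then $\Phi$ is $C^1$ on $[0,\pi]$, with $0\leq\Phi'\leq1$ and $\Phi'(0)=\Phi'(\pi)=0$. Moreover, $\Phi'(\alpha)+\kappa\alpha$ is nondecreasing.

*Proof.* By symmetry, we may assume that $|\phi_1|<\phi_0$. We work on $\Sigma_b^2$, with longitude $\theta$. Along a unit-speed geodesic, $\nu=\dot\theta\cos^2\phi$ is constant. For $0<\nu<1$, the latitude oscillates between $\pm\arccos\nu$, and

$$\left|\frac{d\theta}{d\phi}\right|=G(\nu,\phi)=\frac{\nu\mu}{\cos\phi\sqrt{\cos^2\phi-\nu^2}}.$$

The function $G$ is even in $\phi$ and strictly increasing in $\nu$.

Let $\Theta(\nu)$ be the longitude gained during half an oscillation. Substitute $\sin\phi=\sqrt{1-\nu^2}\sin\sigma$, so that $\cos^2\phi=\cos^2\sigma+\nu^2\sin^2\sigma$. Then

$$\Theta(\nu)=\int_{-\pi/2}^{\pi/2}\frac{\nu\mu\,d\sigma}{\cos^2\phi}=\pi-(1-b^2)\,\nu\int_{-\pi/2}^{\pi/2}\frac{d\sigma}{1+\mu}.$$

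Here we used the identity $1-\mu=(1-b^2)\cos^2\phi/(1+\mu)$, and the fact that the first integral equals $\pi$ when $\mu$ is replaced by $1$. The last integral is at least $\pi/2$ and is nondecreasing in $\nu$. Hence, with $\Theta(0)=\pi$,

$$\Theta(\nu)-\Theta(\nu')\geq(\nu'-\nu)/\kappa\qquad(\nu\leq\nu').\tag{11}$$

For $0\leq\nu<\cos\phi_0$, two geodesics with constant $\nu$ leave the point of latitude $\phi_0$ and longitude $0$, one southward and one northward. After half an oscillation they meet at latitude $-\phi_0$ and longitude $\Theta(\nu)$, with equal lengths. For $\nu=0$, they are the meridians through the two poles. Neither geodesic minimizes beyond this meeting point. By continuity of the cut time, the same holds for the single geodesic with $\nu=\cos\phi_0$.

Since $|\phi_1|<\phi_0$, each of these geodesics crosses latitude $\phi_1$ exactly once during the half oscillation. The southward and northward geodesics cross at the respective longitudes

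$$\alpha_-(\nu)=\int_{\phi_1}^{\phi_0}G(\nu,\phi)\,d\phi,\qquad\alpha_+(\nu)=\Theta(\nu)-\int_{-\phi_0}^{\phi_1}G(\nu,\phi)\,d\phi.$$

Both functions are continuous on $[0,\cos\phi_0]$, and they agree at $\nu=\cos\phi_0$. The first increases strictly from $0$. The second decreases from $\pi$ and satisfies (11) in place of $\Theta$. Geodesics with negative $\nu$ give the opposite longitudes.

So each $\alpha\in[0,\pi]$ is reached by exactly one candidate, which must be the minimizing geodesic. Its constant $\nu(\alpha)$ is continuous in $\alpha$ and vanishes at $0$ and $\pi$. It first increases, and then decreases with difference quotients at least $-\kappa$. The first variation formula gives $\Phi'(\alpha)=\nu(\alpha)$. $\square$

**Lemma 19.** Let $C_b=(\kappa+1)\pi^2/8$. Fix a latitude $\phi_0$ and a point $y\in\Sigma_b^{j+1}$, and let $F(\omega)=\operatorname{dist}((\phi_0,\omega),y)$. For each $\omega_0\in\mathbb S^j$, there is $\xi\perp\omega_0$ with $\|\xi\|\leq1$ such that

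$$F(\omega)\geq F(\omega_0)+\xi\cdot(\omega-\omega_0)-C_b\|\omega-\omega_0\|^2\quad\text{for all }\omega\in\mathbb S^j.$$

*Proof.* Write $y=(\phi_1,\omega')$. Since $\xi$ ranges over a compact set, the claim passes to limits in $(\phi_0,\phi_1)$. We may therefore assume the hypothesis of Lemma 18. Then $F$ is $C^1$, and we take $\xi=\nabla F(\omega_0)$.

Let $\omega(t)=\omega_0\cos t+u\sin t$, where $u\perp\omega_0$ is a unit vector, and let $\alpha(t)$ be the angle from $\omega(t)$ to $\omega'$. Outside the discrete set where $\alpha\in\{0,\pi\}$, the function $\alpha$ is smooth, with $|\dot\alpha|\leq1$ and $\ddot\alpha=(1-\dot\alpha^2)\cot\alpha$.

Lemma 18 gives $0\leq\Phi'(\alpha)\leq\kappa(\pi-\alpha)$, and so $\Phi'(\alpha)\cot\alpha\geq-\kappa$. Outside the discrete set, the continuous function $\frac{d}{dt}F(\omega(t))=\Phi'(\alpha)\dot\alpha$ therefore has lower Dini derivative at least

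$$-\kappa\dot\alpha^2+\Phi'(\alpha)(1-\dot\alpha^2)\cot\alpha\geq-\kappa.$$

Integrating twice gives $F(\omega(t))\geq F(\omega_0)+t\,\xi\cdot u-\kappa t^2/2$ for $0\leq t\leq\pi$. The claim follows because $\xi\cdot(\omega(t)-\omega_0)=(\xi\cdot u)\sin t$, $|t-\sin t|\leq t^2/2$, and $t\leq\frac\pi2\|\omega(t)-\omega_0\|$. $\square$
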